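\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}

\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXPTIME}{\mathbf{EXPTIME}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\DP}{DP_{\Sy}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\Req}{\mathrm{Req}}
\newcommand{\sat}{\mbox{\texttt{Sat}}}
\newcommand{\reach}{\mbox{\texttt{Reach}}}
\newcommand{\true}{\mbox{\texttt{True}}}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\mt}{\mathsf{t}}
\newcommand{\mc}{\mathsf{c}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mf}{\mathsf{f}}
\newcommand{\mg}{\mathsf{g}}
\newcommand{\mh}{\mathsf{h}}

\begin{document}

\title{Complexity and decidability of multimodal logics of density over K, KT, K4 and S4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
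We add density axioms $\lozenge_a p\rightarrow\lozenge_{c_1}\ldots\lozenge_{c_r}p$ ($r\geq2$) to multimodal logics in which each modality obeys $\K$, $\mathbf{KT}$, $\mathbf{K4}$ or $\mathbf{S4}$. For one such axiom, of any shape, we prove that satisfiability is $\PSPACE$-complete or $\EXPTIME$-complete, according to an explicit test. For finitely many axioms, we prove the finite model property and decidability when at most one modality is required to be transitive, and we exhibit an undecidable logic with two transitive modalities.
\end{abstract}

\section*{Introduction}

Grammar logics are undecidable in general~\cite{FP88}. Among their axioms, the \emph{density axioms} $\lozenge_a p\rightarrow\lozenge_{c_1}\ldots\lozenge_{c_r}p$ are those which replace one edge by a longer path. Balbiani and Gasquet~\cite{BG1} proved that $\K+\lozenge p\rightarrow\lozenge\lozenge p$ is in $\EXPTIME$ and that the bimodal logic of $\lozenge_a p\rightarrow\lozenge_a\lozenge_b p$ is $\PSPACE$-complete. They then added transitivity to the latter logic~\cite{BG2}. Gasquet extended their method of windows to logics of bounded density~\cite{Gas25} and to the logics $\K+\lozenge p\rightarrow\lozenge^r p$, which he placed in para-$\PSPACE$ with the modal depth as parameter~\cite{Gas26}. As for decidability, all unimodal logics $\K+\square^m p\rightarrow\square^n p$ are now known to have the finite model property~\cite{Gab72,Knu26,Jie26}.

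We allow arbitrary density axioms, and we let each modality be reflexive, transitive, both or neither. We obtain three results.
\begin{enumerate}
\item With one density axiom, the logic is $\PSPACE$-complete in five cases, listed in Section~\ref{sec:one}, and $\EXPTIME$-complete in all others (Theorem~\ref{thm:one}). This contains the complexity theorems of~\cite{BG1,BG2,Gas26}, and lowers their unimodal upper bounds to $\PSPACE$.
\item With finitely many density axioms and at most one transitive modality, the logic has the finite model property and is decidable (Theorem~\ref{thm:fmp}).
\item With two transitive modalities, some set of eight density axioms gives an undecidable logic (Theorem~\ref{thm:undec}).
\end{enumerate}
The main difficulty is absent from~\cite{BG2}. When $a$ is transitive and $c_1\neq a\neq c_r$, the paths that witness two consecutive $a$-edges provide no witness for their composite.

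\paragraph{Syntax}
Let $A$ be a finite nonempty set of \emph{letters}. Formulas are given by
\[\phi:=p\mid\bot\mid\neg\phi\mid(\phi\wedge\phi)\mid\square_c\phi\]
with $p$ an atom and $c\in A$. The other connectives and $\lozenge_c$ are the usual abbreviations, and $d(\phi)$ is the modal depth of $\phi$. For a word $u=c_1\ldots c_r$, we write $\lozenge_u$ for $\lozenge_{c_1}\ldots\lozenge_{c_r}$. The empty word is $\varepsilon$. For $a\in A$ and a word $v$ of length at least $2$, the density axiom $\lozenge_a p\rightarrow\lozenge_v p$ is denoted $a\Rightarrow v$. A \emph{system} is a tuple $\Sy=(A,T,U,\Pi)$ where $T,U\subseteq A$ and $\Pi$ is a finite set of density axioms.

\paragraph{Semantics}
We use Kripke frames $(W,(R_c)_{c\in A})$ and models. We write $R_c(x)$ for the set of $R_c$-successors of $x$, and $R_u$ for the composite of the relations along the word $u$. An \emph{$\Sy$-frame} is a frame such that
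\begin{itemize}
\item $R_c$ is transitive for all $c\in T$ and reflexive for all $c\in U$,
\item $R_a\subseteq R_v$ for all axioms $a\Rightarrow v$ in $\Pi$.
\end{itemize}
An \emph{$\Sy$-model} is a model on an $\Sy$-frame. \emph{Satisfiable} means true at some world of some $\Sy$-model.

\paragraph{A decision problem}
For a fixed system $\Sy$, the problem $\DP$ is:
\begin{description}
\item[input:] a formula $\phi$,
\item[output:] is $\phi$ valid in all $\Sy$-frames?
\end{description}
The classes that concern us are closed under complement, so we work with satisfiability.

\paragraph{Axiomatization}
By Sahlqvist's theorem~\cite[Chapter~4]{BRV}, the valid formulas form the least normal logic containing $\Pi$, the axioms $\lozenge_c\lozenge_c p\rightarrow\lozenge_c p$ for $c\in T$, and the axioms $p\rightarrow\lozenge_c p$ for $c\in U$.

\paragraph{Tips}
Given $\phi$, let $\Sigma$ be the set of its subformulas, $n=|\Sigma|$ and $d=d(\phi)$. For $\alpha\subseteq\Sigma$, let $\alpha^c$ consist of the formulas $\psi$ with $\square_c\psi\in\alpha$ and, if $c\in T$, also of these formulas $\square_c\psi$. Adapting a term of~\cite{BG1}, we call $\alpha$ a \emph{tip} if it respects the truth tables of $\bot$, $\neg$ and $\wedge$ on $\Sigma$, and $\alpha^c\subseteq\alpha$ for all $c\in U$. Note that for $c\in T$, $\alpha^c\subseteq\beta$ implies $\alpha^c\subseteq\beta^c$.

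In an $\Sy$-model, the set $\tp(x)$ of formulas of $\Sigma$ true at $x$ is a tip. We write $x^c$ for $\tp(x)^c$. If $xR_cz$ then $x^c\subseteq\tp(z)$. The next lemma is the usual induction on formulas.

\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $\lambda$ assign a tip to each world of a frame. Suppose that for all worlds $x$ and all $\square_c\psi\in\Sigma$, we have $\square_c\psi\in\lambda(x)$ if and only if $\psi\in\lambda(z)$ for all $z\in R_c(x)$. Then, under the valuation read off $\lambda$, the formulas of $\Sigma$ true at $x$ are those of $\lambda(x)$.
\end{lemma}

\section{Logics with one density axiom}\label{sec:one}

Until the end of Section~\ref{sec:analysis}, $\Pi$ consists of one axiom $a\Rightarrow v$. We write
\[v=c_1\ldots c_r=b^kw,\]
where $b=c_1$ and $w$ does not begin with $b$. The system is \emph{tame} if one of the following mutually exclusive conditions holds, and \emph{branching} otherwise:
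\begin{description}
\item[(C0)] $b\notin T$;
\item[(C1)] $b\in T\setminus\{a\}$ and $v\in(U\cup\{b\})^*\,a\,U^*$;
\item[(C2)] $b\in T$, $a\in T\cap U$, $v$ begins or ends with $a$, and (C1) fails;
\item[(C3)] $b=a$ and $a\in T\setminus U$;
\item[(C4)] $b\in T\setminus\{a\}$, $a\in T$ and $w=\varepsilon$.
\end{description}
In a branching system, $b\in T\setminus\{a\}$. Under (C4), $R_a\subseteq R_b$ in every $\Sy$-frame.

For example, with distinct letters $a,b,c$, the axiom $a\Rightarrow bc$ is branching exactly when $b\in T$. If $b\in T$, then $a\Rightarrow ba$ is tame, and $a\Rightarrow baa$ is tame exactly when $a\in U$.

Finally, we call the system \emph{exposed} if $a\in T$ and $c_1\neq a\neq c_r$. Exposed systems may be tame or branching. The other systems enjoy the following property:
\begin{equation}\label{eq:closure}
\text{if $v$ begins or ends with $a$, $R_a=E^+$ and $E\subseteq R_v$, then $R_a\subseteq R_v$.}
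\end{equation}
Indeed, replace the last edge of an $E$-path by a $v$-path if $v$ begins with $a$, and its first edge if $v$ ends with $a$. Then use transitivity.

\section{$\DP$ is $\PSPACE$-hard, and $\EXPTIME$-hard if $\Sy$ is branching}

\begin{proposition}\label{prop:pspacehard}
$\DP$ is $\PSPACE$-hard.
\end{proposition}
\begin{proof}
Interpreting all letters by the same preorder gives an $\Sy$-frame. Hence the valid formulas that use only $\square_a$ form a logic between $\K$ and $\mathbf{S4}$. Every such logic is $\PSPACE$-hard~\cite{Lad77}.
\qed\end{proof}

The following problem is $\EXPTIME$-hard~\cite{FL79,Spa93}: given unimodal formulas $\phi$ and $\chi$, is there a Kripke model in which $\chi$ holds everywhere and $\phi$ somewhere? We reduce it to satisfiability in a branching system. When $w=\varepsilon$, this is the known use of a transitive relation that contains another relation, see~\cite{Dem00}.

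Take atoms $e$, $\mu$, and $q_\psi$ for each subformula $\psi$ of $\phi$ or $\chi$. Let $\theta$ be the conjunction of $q_\chi$, of the formulas saying that the atoms $q_\psi$ respect $\bot$, $\neg$ and $\wedge$, and of all formulas
\begin{gather}
\ell\wedge q_{\square\psi}\rightarrow\square_a(\mu\wedge\neg\ell\rightarrow q_\psi),\qquad
\ell\wedge\neg q_{\square\psi}\rightarrow\lozenge_a(\mu\wedge\neg\ell\wedge\neg q_\psi),\label{eq:write}\\
\lozenge_w(\mu\wedge q_\psi)\rightarrow q_\psi,\qquad
\lozenge_w(\mu\wedge\neg q_\psi)\rightarrow\neg q_\psi,\label{eq:read}
\end{gather}
where $\ell\in\{e,\neg e\}$. Thus a world writes messages along $a$ and reads them along $w$. Let $\phi^*=\lozenge_bq_\phi\wedge\square_b\theta$.

\begin{lemma}\label{lem:reduction}
Let $\Sy$ be branching. Then $\phi^*$ is satisfiable if and only if some unimodal model makes $\chi$ true everywhere and $\phi$ true somewhere.
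\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $x\models\phi^*$. On $R_b(x)$, put $yRy'$ if $y\models q_{\square\psi}$ implies $y'\models q_\psi$ for all subformulas $\square\psi$. Let $y\in R_b(x)$ falsify $q_{\square\psi}$, and let $z$ be the $a$-successor given by~(\ref{eq:write}). By the axiom and the transitivity of $R_b$, there is $y'\in R_b(x)$ with $y'R_wz$. By~(\ref{eq:read}), $y'$ and $z$ agree on the atoms $q_{\psi'}$. Hence $yRy'$ and $y'\not\models q_\psi$. Interpret each atom $p$ as $q_p$. By induction, each subformula $\psi$ holds in $(R_b(x),R)$ exactly where $q_\psi$ does.

$(\Leftarrow)$ Let $(S,R,V)$ be such a model. After taking its product with a cycle of length $2$, we may interpret $e$ so that it changes its value along every edge. We interpret $q_\psi$ as $\psi$.

If $w=\varepsilon$, then $a\notin T$ since (C4) fails. Let $R_b=S\times S$, let $R_a$ be the reflexive closure of $R$, let all other relations be the identity, and make $\mu$ true everywhere. This is an $\Sy$-model of $\phi^*$.

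Let $w\neq\varepsilon$. Note that $w\neq a$ since (C1) fails. A \emph{$u$-bridge} is a path labelled $u$ whose inner worlds are new and carry a loop for every letter. Take two \emph{named} worlds $y_s,z_s$ for each $s\in S$, with
\begin{itemize}
\item a $b$-edge from $y_s$ to $y_{s'}$ for all $s,s'$, and an $a$-edge from $y_s$ to $z_{s'}$ if $sRs'$;
\item a $c$-loop at $y_s$ and at $z_s$ for each $c\in U$;
\item a $w$-bridge from $y_s$ to $z_s$;
\item if $a\in U$, a $w$-bridge from $y_s$ to $y_s$ and a $v$-bridge from $z_s$ to $z_s$.
\end{itemize}
Let $R_c$ be the set of $c$-edges, transitively closed if $c\in T$. The atom $\mu$ holds exactly at the worlds $z_s$. The other atoms hold at $y_s$ and $z_s$ as they do at $s$.

\emph{The axiom.} Let $xR_ax'$. Take a path of $a$-edges from $x$ to $x'$, of length $1$ if $a\notin T$, and delete its loops. If nothing remains, then $x=x'$, and $x$ is inner or $a\in U$. In both cases $xR_vx$.

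Otherwise, no named world lies strictly inside the path. Indeed, only loops leave $z_s$ by the letter $a$. Entering $y_s$ by $a$ and going on would require that $a\in T\cap U$ and that $v$ end with $a$, which implies (C1) or (C2). So there are two possibilities. The path may be an edge from $y_s$ to $z_{s'}$ with $sRs'$, and then $y_sR_{b^k}y_{s'}R_wz_{s'}$. Or it is a piece of one bridge, and so corresponds to a factor of $v$. The part of $v$ before this factor can be read by loops at $x$, because it is $b^k$ and $x$ is some $y_s$ if $x$ is named. The part after it can be read by loops at $x'$, because it is empty if $x'$ is named. Thus $xR_vx'$.

\emph{The formula.} The $b$-successors of $y_s$ are the worlds $y_{s'}$, so it suffices to check $\theta$ at $y_s$. By the above, $y_sR_az_{s'}$ implies $sRs'$ or $s'=s$. This gives~(\ref{eq:write}).

For~(\ref{eq:read}), suppose that $y_sR_wz_{s'}$ with $s'\neq s$. Then some path of edges from $y_s$ to $z_{s'}$ has a label $w'$ obtained from $w$ by repeating letters of $T$. If it used no bridge, then $w'$, $w$ and $v$ would belong to $(U\cup\{b\})^*aU^*$, which is (C1). So $w'=u_1uu_2$, where $u$ labels the first crossing of a bridge, loops included.

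Let $\|u\|$ denote the length of a word $u$ minus its number of occurrences of factors $tt$ with $t\in T$. Deleting a letter never increases this number, and $\|w'\|=\|w\|<\|v\|$. Hence the bridge is a $w$-bridge and $\|u_1wu_2\|\leq\|w\|$. Consequently $u_1$ only repeats the first letter of $w$, and $u_2$ only repeats its last letter $c_r$, which is in $T$ if $u_2\neq\varepsilon$. Since $u_1$ contains no $b$, the bridge starts at $y_s$. It does not end at $z_s$, from which $z_{s'}$ is unreachable. So it ends at $y_s$, and $a\in U$. A path with a single repeated letter from $y_s$ to $z_{s'}$ must use the letter $a$. Thus $c_r=a\in T\cap U$, which again implies (C1) or (C2): a contradiction.
\qed\end{proof}

\begin{proposition}\label{prop:exphard}
If $\Sy$ is branching then $\DP$ is $\EXPTIME$-hard.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:reduction}, since $\phi^*$ is computable in polynomial time.
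\qed\end{proof}

\section{$\DP$ is in $\EXPTIME$}\label{sec:exp}

Fix $\phi$. We begin with a filtration. The size of the resulting model will not matter.

\begin{lemma}\label{lem:finite}
If $\phi$ is satisfiable, then it is satisfied in a finite $\Sy$-model in which $x^b=y^b$ implies $R_b(x)=R_b(y)$.
\end{lemma}
\begin{proof}
In an $\Sy$-model satisfying $\phi$, let $D(x)=\{\tp(z):xR_az\}$ and $\hat x=(\tp(x),D(x))$. The new worlds are the pairs $\hat x$. For $c\neq a$, put $\hat xR'_c\hat z$ if $x^c\subseteq\tp(z)$. If $b\neq a$, let $E=\{(\hat x,\hat z):xR_az\}$. If $b=a$, let $E$ be the set of all $(\hat x,\hat z)$ such that $yR_az$ for some $y$ with $y^a=x^a$. Let $R'_a$ be $E^+$ if $a\in T$, and $E$ otherwise.

The map $x\mapsto\hat x$ is onto and preserves edges, and $\hat xR'_c\hat z$ always implies $x^c\subseteq\tp(z)$. So Lemma~\ref{lem:truth} applies. Reflexivity, transitivity and the condition on $R'_b$ follow from the definitions.

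Images of $v$-paths show that $E\subseteq R'_v$; when $b=a$, replace the first world $\hat y$ by $\hat x$. By~(\ref{eq:closure}), only the exposed case remains. There, $(\hat y,\hat z)\in E$ implies $\{\tp(z)\}\cup D(z)\subseteq D(y)$. So $\hat xR'_a\hat z$ implies $\tp(z)\in D(x)$, and $xR_vz'$ for some $z'$ with the tip of $z$. As $c_r\neq a$, the last edge of the image of this path can be redirected to $\hat z$.
\qed\end{proof}

\paragraph{Modes}
We measure the distance from the root in such a way that repeating a transitive letter costs nothing. For each letter $c$, define a set $[c]$ of letters. If $\Sy$ is branching, $[c]=A$. If $\Sy$ is tame, $[c]=\emptyset$ for $c\notin T$ and $[c]=\{c\}$ for $c\in T$, except that $[a]=[b]=\{a,b\}$ under (C4).

A \emph{mode} is a pair $m=(j,C)$, where $j=\lev(m)\in\mathbb N$ is its \emph{level} and $C$ is $\emptyset$ or some $[c]$. Put $m\cdot c=m$ if $c\in C$, and $m\cdot c=(j+1,[c])$ otherwise. Extend this to words. Write $m\preceq m'$ if $m=m'$ or $\lev(m)<\lev(m')$.

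\begin{lemma}\label{lem:modes}
For all modes $m,m'$, all $c\in A$ and all $t\in T$:
\begin{enumerate}
\item $m\preceq m\cdot c$ and $m\cdot tt=m\cdot t$;
\item $m\preceq m'$ implies $m\cdot c\preceq m'\cdot c$;
\item $m\cdot a\preceq m\cdot v$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second component of $m\cdot c$ is always $[c]$, and its level is $\lev(m)$ or $\lev(m)+1$. This gives the first two items, and they imply the third when $a$ occurs in $v$. Under (C0), $\lev(m\cdot v)\geq\lev(m)+2$. Under (C4) and in the branching case, $m\cdot a=m\cdot v$.
\qed\end{proof}

\paragraph{Tasks}
Let $N=r+(n+1)^2$. A \emph{request} is a pair $\rho=(m,\Gamma)$ of a mode and a subset of $\Sigma$. There are two kinds of \emph{tasks}, in which all levels are at most $d+r$.
\begin{itemize}
\item A \emph{link} $(m,\Gamma,\beta)$, also written $(\rho,\beta)$, consists of a request and a tip. It asks for a $v$-path from a world $x$ with $x^b=\Gamma$ to a world with tip $\beta$.
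\item A \emph{node} $(m,\alpha,B)$ consists of a mode, a tip and a set of at most $N$ requests, which is empty unless $\Sy$ is exposed. It asks for a world with tip $\alpha$, whose $a$-predecessors have made the requests in $B$.
\end{itemize}
Let $x=(m,\alpha,B)$ be a node, and put $\rho(x)=(m\cdot b,\alpha^b)$. We call $x$ \emph{exempt} if (C1) holds and $\alpha^b\subseteq\alpha$. Let $\Req(x)=\emptyset$ if $x$ is exempt or (C2) holds, and $\Req(x)=\{\rho(x)\}$ otherwise. Put
\[x\cdot(c,\beta)=(m\cdot c,\beta,B'),\]
where $B'=B\cup\Req(x)$ if $c=a$ and $\Sy$ is exposed, and $B'=\emptyset$ otherwise.

A \emph{support of the node $x$} is a set of tasks obtained as follows.
\begin{description}
\item[(N1)] If $\lev(m)<d$, choose for each $\square_c\psi\in\Sigma\setminus\alpha$ a tip $\beta\supseteq\alpha^c$ with $\psi\notin\beta$. Include $x\cdot(c,\beta)$ and, if $c=a$, the link $(\rho,\beta)$ for $\rho\in\Req(x)$.
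\item[(N2)] If $a\in U$ and $x$ is not exempt, include $(\rho(x),\alpha)$.
\item[(N3)] Include $(\rho,\alpha)$ for each $\rho\in B$.
\end{description}
A \emph{support of the link $(m,\Gamma,\beta)$} is empty if $\lev(m)>d$. Otherwise it is obtained by choosing tips $\gamma_1,\ldots,\gamma_r$ with $\Gamma\subseteq\gamma_1$, $\gamma_{i-1}^{c_i}\subseteq\gamma_i$ for $i\geq2$, and $\gamma_r=\beta$. It then consists of
\begin{description}
\item[(L1)] the nodes $y_1=(m,\gamma_1,\emptyset)$ and $y_i=y_{i-1}\cdot(c_i,\gamma_i)$ for $2\leq i<r$;
\item[(L2)] the links $(\rho,\gamma_i)$ with $2\leq i\leq r$, $c_i=a$ and $\rho\in\Req(y_{i-1})$;
\item[(L3)] the link $(m,\Gamma,\gamma_1)$, if $b=a$ and (C2) fails.
\end{description}
A node $((0,\emptyset),\alpha,\emptyset)$ with $\phi\in\alpha$ is \emph{initial}. A \emph{certificate} is a set of tasks that contains an initial node and includes a support of each of its members.

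\begin{lemma}\label{lem:model}
If there is a certificate then $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $X$ be a certificate. The worlds are the nodes of $X$, with the valuation read off their tips, and one more world $\omega$. Throughout, $x=(m,\alpha,B)$ and $y=(m',\beta,B')$ are nodes of $X$. Put $xE_cy$ if $\alpha^c\subseteq\beta$, $m'\preceq m\cdot c$ and, when $c=a$,
\begin{itemize}
\item $(\rho,\beta)\in X$ for $\rho\in\Req(x)$, and
\item if $\Sy$ is exposed, $x=y$ or $B\cup\Req(x)\subseteq B'$.
\end{itemize}
Moreover, let every $E_c$ relate $\omega$ to all worlds, and put $xE_b\omega$ if $\lev(m\cdot b)>d$. Let $R_c$ be $E_c^+$ for $c\in T$, and $E_c$ otherwise. For $c\in U$, $R_c$ is reflexive; for $c=a$ this uses (N2).

\emph{Claim: if $(\rho(x),\beta)\in X$ and $m'\preceq m\cdot a$, then $xR_vy$.} If $\lev(m\cdot b)>d$, go through $\omega$. Otherwise take the nodes $y_i$ of a support of this link inside $X$. Then $xE_{c_1}y_1E_{c_2}\ldots y_{r-1}E_{c_r}y$. Indeed, (L2) and (L3) supply the links that the $a$-edges need. For the last edge, $m'\preceq m\cdot a\preceq m\cdot v$, and $\Sy$ is not exposed if $c_r=a$.

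\emph{The axiom.} Clearly $R_v$ relates $\omega$ to all worlds. Under (C2), $R_v$ is reflexive by (N2) and the Claim. As $R_a$ is transitive and $v$ begins or ends with $a$, it follows that $R_a\subseteq R_v$.

Suppose that (C2) fails. An exempt node has a $b$-loop, so the shape of $v$ in (C1) gives the axiom for all its $R_a$-successors. Let $x$ not be exempt. If $xE_ay$ then $xR_vy$ by the Claim. If $xE_a\omega$ then $b=a$ and $xR_v\omega$. Thus $E_a\subseteq R_v$, and by~(\ref{eq:closure}) only the exposed case remains. There, an $E_a$-path from $x$ avoids $\omega$. If it ends in $y$ and does not consist of loops only, then $\rho(x)\in B'$, and $m'\preceq m\cdot a$ by Lemma~\ref{lem:modes}. By (N3) and the Claim, $xR_vy$.

\emph{The formula.} We show by induction on $\psi\in\Sigma$ that if $\lev(m)+d(\psi)\leq d$, then $x\models\psi$ if and only if $\psi\in\alpha$. Only $\psi=\square_c\chi$ needs an argument. Here $\lev(m)<d$, so $\lev(m\cdot c)\leq d$. By Lemma~\ref{lem:modes} and induction along paths, every $R_c$-successor of $x$ is a node of mode $\preceq m\cdot c$ whose tip includes $\alpha^c$; in particular no edge to $\omega$ is met. This settles the case $\square_c\chi\in\alpha$. In the other case, (N1) provides a successor whose tip omits $\chi$. Hence $\phi$ holds at the initial node.
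\qed\end{proof}

\paragraph{The graph of a model}
Conversely, let $\phi$ hold at a world $x_0$ of a model as in Lemma~\ref{lem:finite}. We fix two families of choices.

Firstly, if $\square_c\psi\in\Sigma$ fails at $x$, choose a \emph{witness} $z=f_{c,\psi}(x)$ in $R_c(x)$ that falsifies $\psi$, with $R_c(z)$ minimal for inclusion among such worlds. Let the choice depend on $x$ only through $R_c(x)$. This is the selection of maximal points of Fine~\cite{Fin85}.

\begin{lemma}\label{lem:run}
Let $t\in T$. A sequence of worlds with $x_{i+1}=f_{t,\psi_i}(x_i)$ has at most $(n+1)^2$ distinct members.
\end{lemma}
\begin{proof}
If $i<j$ and $\psi_i=\psi_j$, then $R_t(x_{j+1})=R_t(x_{i+1})$ by transitivity and minimality. So $R_t(x_i)$ takes at most $n+1$ values. Together with $\psi_i$, it determines $x_{i+1}$.
\qed\end{proof}

Secondly, for $\Gamma$ of the form $x^b$, let $Z(\Gamma)=R_b(x)$. If $b\in T$, every $z\in Z(\Gamma)$ has $z^b\supseteq\Gamma$, and we call $z$ \emph{flat} (for $\Gamma$) if $z^b=\Gamma$. If there are flat worlds, fix one of them, $\pi(\Gamma)$. Whenever $xR_az$ for some $x$ with $x^b=\Gamma$, fix a path
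\[z_1R_{c_2}z_2\ldots R_{c_r}z_r=z\qquad\text{with }z_1\in Z(\Gamma).\]
If $\pi(\Gamma)$ is defined, we take $z_i=\pi(\Gamma)$ for all $i<k$. This is possible, since $\pi(\Gamma)$ and $z_k$ both belong to $Z(\Gamma)=R_b(\pi(\Gamma))$.

We now define a graph $G$. Its vertices are nodes $(m,z,B)$ and links $(m,\Gamma,z)$ with a world $z$ in place of the tip. Replacing $z$ by $\tp(z)$ turns a vertex $g$ into a task $\bar g$. The graph is generated from the root $((0,\emptyset),x_0,\emptyset)$. The children of a vertex are given by the definition of supports, using the witnesses in (N1) and the worlds $z_i$ in (L1)--(L3).

The required paths exist. Indeed, by induction, for every link $(m,\Gamma,z)$ of $G$, and for every request $(m,\Gamma)$ held by a node with world $z$, there is $x$ with $x^b=\Gamma$ and $xR_az$.

The bounds in the definition of tasks hold too. Levels stay below $d+r$. The set $B$ is emptied by each letter other than $a$, and at each node $y_1$. So its requests come from at most $r$ nodes, followed by nodes of one mode reached by consecutive $a$-witnesses. By Lemma~\ref{lem:run}, $|B|\leq N$. We have proved:

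\begin{lemma}\label{lem:cert}
If $\phi$ is satisfiable then $\{\bar g:g\in G\}$ is a certificate.
\end{lemma}

\begin{proposition}\label{prop:exp}
$\DP$ is in $\EXPTIME$.
\end{proposition}
\begin{proof}
Tasks and supports have polynomial size. As in Pratt's elimination method~\cite{Pra79}, start from all tasks and repeatedly delete those that have no support among the remaining ones. This takes exponential time. By Lemmas~\ref{lem:model} and~\ref{lem:cert}, an initial node survives if and only if $\phi$ is satisfiable.
\qed\end{proof}

\section{The algorithm}

The windows of~\cite{BG1} follow an exponentially long chain of intermediate worlds while forgetting its beginning. We keep this idea: one member of each support is followed without being stored. The other members are treated recursively, and are recorded in a set $H$ in order to detect loops, as in~\cite{Lad77}. Chains are found by Savitch's doubling~\cite{Sav70}.

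Let $P$ be polynomial in $n$ and such that there are at most $2^P$ tasks. The operators \texttt{any} and \texttt{all} examine their arguments one after the other in the same space.

\begin{algorithm}[H]
\floatname{algorithm}{Function}
\caption{Tests the task $o$, assuming the tasks in $H$, with recursion budget $h$}
\begin{algorithmic}
\Function{\sat}{$H,o,h$}
\State return $h>0$ \texttt{and} \texttt{any}$\{\reach(H,h,o,o',P): o'\text{ a task}\}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\floatname{algorithm}{Function}
\caption{Looks for a chain of length $2^i$ from $o$ to $o'$}
\begin{algorithmic}
\Function{\reach}{$H,h,o,o',i$}
\If{$i>0$}
\State return \texttt{any}$\{\reach(H,h,o,o'',i-1)$ \texttt{and}
\State \hspace{1.7cm}$\reach(H,h,o'',o',i-1): o''\text{ a task}\}$
\Else
\State return \texttt{any}$\{$\texttt{all}$\{o''\in H$ \texttt{or} $\sat(H\cup\{o''\},o'',h-1)$
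\State \hspace{2.4cm}$:o''\in Y\setminus\{o'\}\}: Y\text{ a support of }o\}$
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

Given $H$ and $h>0$, write $o\leadsto o'$ if $\reach(H,h,o,o',0)$ returns \true. A chain of length $2^P$ repeats a task. Hence $\sat(H,o,h)$ returns \true\ if and only if an infinite $\leadsto$-chain starts at $o$.

\section{Analysis of the algorithm}\label{sec:analysis}

In this section, up to Theorem~\ref{thm:one}, $\Sy$ is tame. In the graph $G$, we give each vertex at most one \emph{main} child. For a link $(m,\Gamma,z)$ with $\lev(m)\leq d$, it is
\begin{itemize}
\item under (C0) with $b=a$: the link $(m,\Gamma,z_1)$;
\item under (C3): the link $(m,\Gamma,z_k)$ if $\pi(\Gamma)$ is defined, and $(m,\Gamma,z_1)$ otherwise;
\item under (C2) with $k<r$: the node $y_k$.
\end{itemize}
Under (C2), the main child of a node is its link (N2). There are no other main children. An edge to a child that is not main is a \emph{side step}. A path from the root, possibly with repeated vertices, is \emph{fresh} if its side steps have pairwise distinct targets.

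\begin{lemma}[Few side steps]\label{lem:side}
There is a polynomial $Q$, depending only on $\Sy$, such that every fresh path has at most $Q(n)$ side steps.
\end{lemma}
\begin{proof}
Fix a fresh path.

\emph{Segments without links have polynomial length.} In such a segment every step goes to a witness and is a side step. The level never decreases and is at most $d+r$, so consider a part of constant mode $(j,C)$. Its letters are in $C$. If $C=\{t\}$, it visits at most $(n+1)^2$ worlds by Lemma~\ref{lem:run}, and the sets $B$ of its targets increase. Freshness bounds its length by $(n+1)^2(N+1)$. If $C=\{a,b\}$, under (C4), the set $x^b$ increases along the part because $R_a\subseteq R_b$. The target of a $b$-step is determined by $x^b$ and a formula. So there are at most $n(n+1)$ such steps, and between them the previous bound applies with $t=a$.

Call \emph{passage} the part of the path between two consecutive links $L=(m,\Gamma,z)$ and $L'$. It remains to bound the number of passages that contain a side step. Let $z_i$ and $y_i$ be the worlds and nodes chosen for $L$. Since $y_1$ holds no request, there are two possibilities.
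\begin{enumerate}
\item[(i)] $L'$ is the child $(m,\Gamma,z_1)$ given by (L3).
\item[(ii)] The request of $L'$ is $\rho(y)$, where $y$ is not exempt and is some $y_i$ or a node of the passage. Then $y$ has mode $m\cdot u$ and world $z'$, for some word $u$ with $z_1R_uz'$.
\end{enumerate}

\emph{The request changes polynomially often.} In case (ii), the new request is $(m\cdot ub,z'^b)$. The second component of $m$ is $[b]$. So either the level increases, or all letters of $ub$ are in $[b]$. In the latter case $b\in T$, $m\cdot ub=m$ and $z'\in Z(\Gamma)$, whence $z'^b\supseteq\Gamma$. Therefore each change of request increases $(\lev(m),|\Gamma|)$ lexicographically.

\emph{While the request stays equal to $(m,\Gamma)$, at most $2(n+1)$ passages contain a side step.} For such a passage, case (ii) requires that $b\in T$, that $y$ have mode $m$, and that $z'$ be flat. Under (C0) only case (i) is left, and it is a main step. Under (C1) there is no such passage, because $b\neq a$ and a node with a flat world is exempt.

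In the other cases, call \emph{pinned} the world $\pi(\Gamma)$ and the worlds $f_{b,\psi}(x)$ with $x^b=\Gamma$. There are at most $n+1$ of them. By freshness, it suffices to show that a passage with a side step has a side step to $(m,x',\emptyset)$ or to $(m,\Gamma,x')$ with $x'$ pinned.
\begin{description}
\item[(C2)] Links arise only by (N2), so $L'$ is the main child of the last node $y$ of the passage. If $y$ is its only node, then $y=y_i$ with $i\leq k$. Either $y$ is the main child of $L$ and there is no side step, or $i<k$ and $z_i=\pi(\Gamma)$. Otherwise $z'$ is a $b$-witness of some $x\in Z(\Gamma)$. Then $\Gamma\subseteq x^b\subseteq z'^b=\Gamma$, so $z'$ is pinned.
\item[(C3)] If the passage has no node, then $L'=(m,\Gamma,z_i)$ with $i\leq k$, and $i=1$ if there is no flat world. So $L'$ is the main child of $L$, or $z_i=\pi(\Gamma)$. Otherwise $L'$ arises by (N1) from a node with a flat world. This is a side step, and the world of $L'$ is pinned because $a=b$.
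\item[(C4)] Case (ii) holds, so $\pi(\Gamma)$ is defined. As $k=r$, the only child of $L$ is $(m,\pi(\Gamma),\emptyset)$, and it is reached by a side step.\qed
\end{description}
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\phi$ is satisfiable, then $\sat(\emptyset,o,Q(n)+1)$ returns \true\ for some initial node $o$.
\end{lemma}
\begin{proof}
Consider a fresh path to $g$ with $j$ side steps, and let $H$ be the set of tasks of their targets. We show by descending induction on $j\leq Q(n)$ that $\sat(H,\bar g,Q(n)+1-j)$ returns \true.

Let $g_0=g$. Let $g_{i+1}$ be the main child of $g_i$, or $g_i$ itself if it has none. If $g'$ is a child of $g_i$ other than $g_{i+1}$ and $\bar g'\notin H$, then our path extends to a fresh path to $g'$ with $j+1$ side steps. So $j+1\leq Q(n)$, and the induction hypothesis applies to $g'$. Hence $\bar g_i\leadsto\bar g_{i+1}$ for all $i$, as required. The lemma is the case of the root.
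\qed\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If $\sat(\emptyset,o,h)$ returns \true\ for an initial node $o$, then $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
By induction on $h$, if $\sat(H,o,h)$ returns \true, then $o$ belongs to a set $X$ each of whose members has a support included in $X\cup H$. Indeed, take the tasks of an infinite $\leadsto$-chain from $o$, together with the sets given by the successful recursive calls along it. The set given by a call for $o''$ contains $o''$, so the extra assumption of that call is discharged. For $H=\emptyset$ we obtain a certificate, and Lemma~\ref{lem:model} applies.
\qed\end{proof}

\begin{lemma}\label{lem:space}
$\sat(\emptyset,o,Q(n)+1)$ runs in polynomial space.
\end{lemma}
\begin{proof}
At most $(Q(n)+2)(P+2)$ calls are nested. Each stores two counters, at most one support, and $O(Q(n)+1)$ further tasks.
\qed\end{proof}

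\begin{theorem}\label{thm:one}
Let $\Sy$ be a system with one density axiom. Then $\DP$ is $\PSPACE$-complete if $\Sy$ is tame, and $\EXPTIME$-complete if $\Sy$ is branching.
\end{theorem}
\begin{proof}
For tame systems, use Proposition~\ref{prop:pspacehard} and Lemmas~\ref{lem:sound}--\ref{lem:space}, trying all initial nodes in turn. For branching systems, use Propositions~\ref{prop:exphard} and~\ref{prop:exp}.
\qed\end{proof}

\section{Several axioms: $\DP$ is decidable with one transitive modality}

From now on, $\Pi$ is any finite set of density axioms. Recall that a preorder is a \emph{well-quasi-order} (wqo) if every infinite sequence has terms $x_i\leq x_j$ with $i<j$. A product of two wqos is a wqo, and every upward closed subset of a wqo is generated by finitely many elements.

We use Laver's extension of Kruskal's theorem to infinite trees~\cite[Theorem~2.2]{Lav71}, in the following form. \emph{If $\mathcal T_0,\mathcal T_1,\ldots$ are rooted trees of height at most $\omega$, labelled in one finite set, then for some $i<j$ there is an injection of $\mathcal T_i$ into $\mathcal T_j$ that preserves labels and greatest lower bounds.}

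The idea of adding harmless edges to a model, and of obtaining finiteness from a product of two wqos, comes from Jiewertz~\cite[Section~2 and Lemma~4.2]{Jie26}. He applies it to finite trees and contexts for unimodal path conditions. We apply it to the worlds of a model to which no edge can be added.

\begin{theorem}\label{thm:fmp}
Let $\Sy$ be a system with $|T|\leq1$. Then every satisfiable formula is satisfied in a finite $\Sy$-model, and $\DP$ is decidable.
\end{theorem}
\begin{proof}
Adding an unused letter if necessary, let $T=\{t\}$. Take an $\Sy$-model satisfying $\phi$, with set of worlds $W$, and let $\lambda(x)=\tp(x)$. Consider the $\Sy$-frames on $W$ whose relations include the given ones, and in which $xR_cz$ and $\square_c\psi\in\lambda(x)$ imply $\psi\in\lambda(z)$. They are closed under unions of chains. By Zorn's Lemma, one of them, $(W,(R_c)_{c\in A})$, is maximal. It satisfies the hypothesis of Lemma~\ref{lem:truth}.

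Let $\leq^+$ be the largest relation such that $z'\leq^+z$ implies that $\lambda(z')=\lambda(z)$ and that every $u'\in R_t(z')$ satisfies $u'\leq^+u$ for some $u\in R_t(z)$. Define $\leq^-$ in the same way from the converse of $R_t$. Both are preorders.

\emph{They are wqos.} Associate with $z$ the tree of finite $R_t$-paths from $z$. Label each path by the tip of its last world, and give the root an extra mark. An injection as in Laver's theorem sends the root to the root, and a child of a path to a proper descendant of the image of that path. As $R_t$ is transitive, the pairs formed by the last worlds of a path and of its image satisfy the condition defining $\leq^+$. So $\leq^+$ is a wqo, and symmetrically so is $\leq^-$.

\emph{Each $R_c$ is downward closed in $(W,\leq^-)\times(W,\leq^+)$.} Put $xR'_cz'$ if $xR_cz$ for some $z\geq^+z'$. These relations include the $R_c$, and they satisfy the condition on boxes because $\lambda(z')=\lambda(z)$. They satisfy each axiom $a\Rightarrow v$: redirect the last edge of a $v$-path from $z$ to $z'$. Moreover $R'_t$ is transitive. Indeed, if $xR_ty\geq^+y'R_tz'\geq^+z''$, then $yR_tz$ for some $z\geq^+z'$, and so $xR_tz\geq^+z''$. By maximality, $R'_c=R_c$ for all $c$. The symmetric argument, which changes the source of the first edge, handles $\leq^-$.

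Consequently, for each $c$ there is a finite set $F_c$ of pairs such that $xR_cz$ fails if and only if $x_0\leq^-x$ and $z_0\leq^+z$ for some $(x_0,z_0)\in F_c$. Call two worlds equivalent if they have the same tip and lie above the same components of these pairs, for both preorders. There are finitely many classes, and the truth of $xR_cz$ depends only on the classes of $x$ and $z$. Keep one world in each class. Replacing worlds by their representatives preserves paths and tips. So the induced subframe is a finite $\Sy$-frame, and by Lemma~\ref{lem:truth} it carries a model satisfying $\phi$.

Thus the satisfiable formulas are recursively enumerable. So are the unsatisfiable ones, by the finite axiomatization.
\qed\end{proof}

\section{Several axioms: an undecidable logic with two transitive modalities}

Let $\Sy_2$ have the letters $\ms,\mt,\mc,\me,\mf,\mg,\mh$, with $T=\{\ms,\mt\}$, any $U\subseteq T$, and the axioms
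\[\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\mc\Rightarrow\me\mc\me,&\me\Rightarrow\ms\mt\mf,&\ms\Rightarrow\mt\mg,&\mt\Rightarrow\ms\mh,\\
\me\Rightarrow\mt\mt,&\mf\Rightarrow\ms\ms,&\mg\Rightarrow\ms\ms,&\mh\Rightarrow\mt\mt.
\end{array}\]
By the second line, $R_\me,R_\mh\subseteq R_\mt$ and $R_\mf,R_\mg\subseteq R_\ms$. We store numbers as lengths of $\ms$-chains. They can only be compared in one direction along $\me$, but the first axiom produces one $\me$-chain running forwards and another running backwards. A counter is then caught between a copy that may lose and a copy that may gain. Unreliable counters are a familiar tool for combined modal logics, see e.g.~\cite{HK15}.

Take atoms $p_j,q_j$ for $j\in\{1,2\}$, and $r_\eta$ for $\eta\in\{-1,0,1\}^2$. Let $\nu_j(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths $k$ of the chains $xR_\ms u_kR_\ms\ldots R_\ms u_1$ in which $u_i\models p_j$ exactly for odd $i$. By transitivity, all smaller lengths occur as well. The formula $\mathit{big}_j=\lozenge_\ms(\neg p_j\wedge\lozenge_\ms p_j)$ says that $\nu_j\geq2$. Put
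\begin{align*}
\kappa_{j,0}&=(\lozenge_\mg p_j\rightarrow q_j)\wedge(\lozenge_\mg\neg p_j\rightarrow\neg q_j),\\
\kappa_{j,-1}&=(\lozenge_\mg p_j\rightarrow\neg q_j)\wedge(\lozenge_\mg(\neg p_j\wedge\lozenge_\ms p_j)\rightarrow q_j),\\
\kappa_{j,1}&=\kappa_{j,-1}\wedge(\lozenge_\mg p_j\rightarrow\lozenge_\mt q_j),\\
\mathit{copy}&=\square_\ms\textstyle\bigwedge_j\big((\lozenge_\mh q_j\rightarrow p_j)\wedge(\lozenge_\mh\neg q_j\rightarrow\neg p_j)\big)\\
&\qquad\wedge\square_\ms\square_\mt\textstyle\bigwedge_\eta\big(\lozenge_\mf r_\eta\rightarrow\square_\mt(\kappa_{1,\eta_1}\wedge\kappa_{2,\eta_2})\big).
\end{align*}

\begin{lemma}\label{lem:copy}
In an $\Sy_2$-model, let $x\models\mathit{copy}$, $xR_\me z$ and $z\models r_\eta$. If $\nu_j(z)\geq k\geq1$, then $\nu_j(x)\geq k+\eta_j$.
\end{lemma}
\begin{proof}
Take $xR_\ms yR_\mt y'R_\mf z$, and a chain $u_k,\ldots,u_1$ for $z$. Since $y'R_\ms u_k$, there is $u'_k$ with $y'R_\mt u'_kR_\mg u_k$. Then $u'_kR_\ms u_{k-1}$, and so on. We obtain $y'R_\mt u'_kR_\mt\ldots R_\mt u'_1$ with $u'_iR_\mg u_i$, and all $u'_i$ satisfy $\kappa_{j,\eta_j}$.

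Hence $u'_i\models q_j$ exactly for odd $i$ if $\eta_j=0$, and exactly for even $i$ otherwise. If $\eta_j=-1$, delete $u'_1$. If $\eta_j=1$, append a $\mt$-successor of $u'_1$ satisfying $q_j$. In each case we get a $\mt$-chain from $y$ of length $k+\eta_j$, in which $q_j$ holds exactly at the odd positions counted from the end.

The same construction, now with $\mt\Rightarrow\ms\mh$, gives an $\ms$-chain from $y$ whose members are $R_\mh$-related to the corresponding members of this $\mt$-chain. They are $\ms$-successors of $x$. By the first conjunct of $\mathit{copy}$, they show that $\nu_j(x)\geq k+\eta_j$.
\qed\end{proof}

It is undecidable whether a deterministic two-counter machine halts from its initial state $\ell_0$ with empty counters~\cite{Min67}. A halting state has no transition. Any other state has one incrementing transition, or two transitions for some $j$: one that changes no counter and is taken if counter $j$ is zero, and one that decrements counter $j$ otherwise. Write transitions as $(\ell,\gamma,\delta,\ell')$, where $\delta$ is the vector added to the counters, and the formula $\gamma$ is respectively $\top$, $\square_\mc\neg\mathit{big}_j$ or $\mathit{big}_j$. Using the states as atoms, put
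\begin{align*}
\Theta&=\bigwedge_\ell\Big(\ell\rightarrow\mathit{copy}\wedge\square_\mc\mathit{copy}\wedge\bigvee_{(\ell,\gamma,\delta,\ell')}\big(\gamma\wedge\square_\mc r_\delta\wedge\square_\me(\ell'\wedge r_{-\delta})\big)\Big),\\
\Phi&=\ell_0\wedge\neg\mathit{big}_1\wedge\neg\mathit{big}_2\wedge\lozenge_\mc(\lozenge_\ms p_1\wedge\lozenge_\ms p_2)\wedge\Theta\wedge\square_\mt\Theta.
\end{align*}

\begin{lemma}\label{lem:nohalt}
If $\Phi$ is satisfiable then the machine does not halt.
\end{lemma}
\begin{proof}
Let $x_0\models\Phi$, and let $z_0$ be the $\mc$-successor that $\Phi$ provides. The first axiom yields worlds with $x_iR_\me x_{i+1}R_\mc z_{i+1}R_\me z_i$ for all $i$. All $x_i$ satisfy $\Theta$. We show by induction that the run has an $i$-th configuration $(\ell_i,n^i)$, that $x_i\models\ell_i$, and that
\[\nu_j(x_i)\leq n^i_j+1\leq\nu_j(z_i)\qquad(j=1,2).\]
This holds for $i=0$. Assume it for $i$. The disjunct of some transition $(\ell_i,\gamma,\delta,\ell')$ holds at $x_i$. If $\gamma=\square_\mc\neg\mathit{big}_j$ then $n^i_j=0$, and if $\gamma=\mathit{big}_j$ then $n^i_j>0$. So the machine takes this transition. We have $x_{i+1}\models\ell'$, and hence $z_{i+1}\models\mathit{copy}$.

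Lemma~\ref{lem:copy} for $z_{i+1}R_\me z_i$ gives $\nu_j(z_{i+1})\geq n^{i+1}_j+1$. If $\nu_j(x_{i+1})\geq n^{i+1}_j+2$, the same lemma for $x_iR_\me x_{i+1}$ gives $\nu_j(x_i)\geq n^i_j+2$, which is false.
\qed\end{proof}

\begin{lemma}\label{lem:infrun}
If the machine does not halt then $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $(\ell_i,n^i)_{i\geq0}$ be the run, and $\delta^i=n^{i+1}-n^i$. Vectors are ordered componentwise. For $\sigma\in\mathbb N^2$, let $(\sigma\oplus\eta)_j$ be $\sigma_j+\eta_j$ if $\sigma_j>0$, and $0$ otherwise. This is monotone in $\sigma$.

A \emph{profile} is a tuple $(\sigma,\tau,\xi,\eta)$ with $\sigma,\tau\in\mathbb N^2$, $\xi\in\{0,1\}$ and $\eta\in\{-1,0,1\}^2\cup\{*\}$, such that
\[\xi=1\text{ implies }\sigma\geq\tau,\qquad\eta\neq*\text{ implies }\tau\geq\sigma\oplus\eta.\]
The worlds are all profiles, together with new worlds $x_i$ and $z_i$, to both of which we attach the profile $(n^i+(1,1),0,1,*)$. The atom $p_j$ holds where $\sigma_j$ is odd, and $q_j$ where $\tau_j$ is odd. We make $\ell_i$ true at $x_i$, $r_{\delta^i}$ true at $z_i$ and $r_{-\delta^i}$ true at $x_{i+1}$. No other atom is true anywhere.

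Let $R_\mc$ consist of the pairs $(x_i,z_i)$, and $R_\me$ of the pairs $(x_i,x_{i+1})$ and $(z_{i+1},z_i)$. For worlds $y,y'$ with profiles $(\sigma,\tau,\xi,\eta)$ and $(\sigma',\tau',\xi',\eta')$, put
\begin{itemize}
\item $yR_\ms y'$ if $\sigma\geq\sigma'$ and $\xi\leq\xi'$;
\item $yR_\mt y'$ if $\tau\geq\tau'$ and $\eta\in\{*,\eta'\}$;
\item $yR_\mg y'$ if $yR_\ms y'$, and $\eta=*$ or $\tau=\sigma'\oplus\eta$;
\item $yR_\mh y'$ if $yR_\mt y'$, and $\xi=0$ or $\sigma=\tau'$;
\item $yR_\mf y'$ if $yR_\ms y'$, $\eta\neq*$ and $y'\models r_\eta$.
\end{itemize}
The relations $R_\ms$ and $R_\mt$ are preorders. The axiom for $\mc$ and the four axioms of the second line clearly hold. For an edge from $y$ to $y'$, the remaining axioms have the following intermediate worlds.
\begin{itemize}
\item $\ms\Rightarrow\mt\mg$: take $(\sigma',0,0,*)$ if $\eta=*$. Otherwise take $(\sigma',\sigma'\oplus\eta,0,\eta)$, noting that $\tau\geq\sigma\oplus\eta\geq\sigma'\oplus\eta$.
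\item $\mt\Rightarrow\ms\mh$: take $(0,\tau',0,*)$ if $\xi=0$. Otherwise take $(\tau',\tau',1,*)$, noting that $\sigma\geq\tau\geq\tau'$.
\item $\me\Rightarrow\ms\mt\mf$: here $y'\models r_\delta$ for a vector $\delta$ with $\sigma=\sigma'\oplus\delta$. Take $(\sigma,\sigma,1,*)$ and then $(\sigma',\sigma,0,\delta)$.
\end{itemize}

We check $\mathit{copy}$ at $x_i$ and $z_i$. Their $\ms$-successors have $\xi=1$, which gives the first conjunct. A world satisfying $\lozenge_\mf r_\eta$ has last component $\eta$, and so has each of its $\mt$-successors $y$. For such a $y$, $yR_\mg y'$ implies $\tau=\sigma'\oplus\eta$. This gives $\kappa_{j,0}$ if $\eta_j=0$. It gives $\kappa_{j,-1}$ if $\eta_j=\pm1$, since $\sigma'_j>0$ whenever $y'$ satisfies $p_j$ or $\lozenge_\ms p_j$. If $\eta_j=1$ and $y'\models p_j$, then $\tau_j\geq2$. So $(0,1_j,0,\eta)$, where $1_j$ is the $j$-th unit vector, is a $\mt$-successor of $y$ satisfying $q_j$.

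Finally, $\mathit{big}_j$ holds exactly where $\sigma_j\geq2$. So it holds at $x_i$, and at $z_i$, if and only if $n^i_j>0$. Hence $\Theta$ holds everywhere and $x_0\models\Phi$.
\qed\end{proof}

\begin{theorem}\label{thm:undec}
$DP_{\Sy_2}$ is undecidable.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:nohalt} and~\ref{lem:infrun}.
\qed\end{proof}

Introducing two new letters for $R_{\mc\me}$ and $R_{\mt\mf}$ splits the two long axioms. So the theorem also holds with axioms of the form $\lozenge_ap\rightarrow\lozenge_b\lozenge_cp$ only, which is the form considered in~\cite{BG1}.

\section*{Conclusion}

Over $\K$, $\mathbf{KT}$, $\mathbf{K4}$ and $\mathbf{S4}$, the complexity of every logic with one density axiom is now determined. For finitely many axioms, one is the largest number of transitive modalities that guarantees decidability. The proof of Theorem~\ref{thm:fmp} gives no complexity bound, and we leave the complexity of these logics open. We have not considered symmetric or Euclidean modalities.

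\end{document}
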